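# A Square-Root Law for Multi-robot Learning and Coverage of Squared-Exponential Fields on Polytopes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how fast $N$ robots can learn a spatial field while covering it. The domain is a convex polytope in $\mathbb R^n$, the model is a Gaussian process with a known squared-exponential kernel, all noisy measurements are shared, and learning is measured by the largest posterior variance. Suppose each robot samples inside its Voronoi cell of an optimal coverage configuration, for a density bounded above and away from zero. We prove that in the long run the team is then worth at most order $\sqrt N$ freely placed robots. The maximum-variance rule attains this limit, and we give matching bounds for every team size and horizon. For unconfined robots and a positive Lipschitz density, we find the least long-run relative coverage regret at which the team is worth $sN$ robots. For $s$ below a constant, it has order $sN^{-1/(2n)}+s^2\log^{n-1}(e/s)$. The matching algorithm assumes an exact solver for coverage with a known density.**

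## I. INTRODUCTION

In coverage control, a team of robots spreads over a domain according to a density that measures the importance of each location [2]. If the density is unknown, the same robots must also measure it. Good positions for covering a field need not be good positions for learning it.

Santos, Madhushani, Benevento and Leonard [1] propose two ways to choose where to measure. Their Lookahead Estimate Coverage (LEC) algorithm selects $N$ informative points centrally. Their Voronoi Estimate Coverage (VEC) algorithm lets each robot select the most uncertain point of its own cell. They state one regret bound for both, and their experiments show no significant loss from the restriction to cells.

In this work, we show that the restriction has a cost that grows with the team. We consider a convex polytope, a known squared-exponential kernel, and densities bounded above and away from zero. A team is *worth $S$ robots* if its largest posterior variance is $N/S$ times the least possible with the same number of samples. After $T$ iterations, the best strategy confined to the cells of optimal coverage configurations is worth

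$$S\asymp\max\{\sqrt N,\;N/p\},\qquad p\asymp\Big(\frac{\log NT}{\log\log NT}\Big)^n .$$

The sampling rule of VEC attains this order, while a centralized rule is worth order $N$. The loss arises at the corners. A cell of width $h=N^{-1/n}$ at a vertex needs a share of order $h^{n/2}$ of the samples, but receives a share $h^n$.

We then allow the robots to go anywhere. For Lipschitz densities, we determine up to constants the long-run coverage regret that a given learning speed requires. The matching algorithm translates whole groups of robots by a common random vector, so that coverage suffers mainly along the edges of the groups.

Related literature is reviewed next. Sections II and III set up the coverage problem and the Gaussian process model. Section IV describes the sampling strategies and proves the two main theorems. Section V explains why the error metric of [1] does not reveal the loss, and Section VI concludes.

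### A. Related Work

Gaussian process estimation is combined with Voronoi coverage in [1], [3], [5]–[8]. The regret analyses in [1], [3] adapt the information-gain argument of [4], and those in [7], [8] bound a regret defined relative to centroidal partitions. These are upper bounds. For unconstrained greedy sampling, [7, Lemma 1] bounds the largest variance after $m$ samples by $O(\xi^{(m)}/m)$, where $\xi^{(m)}$ is the maximal information gain. Recent estimates of information gain and effective dimension appear in [9]. We know of no earlier determination of how learning under cell confinement scales with $N$, or of the trade-off in Theorem 2.

The attraction of informative samples to the boundary is well known [10]. Optimal designs for high-degree polynomials converge to the equilibrium measure [11], [12], which on a box is the product Chebyshev measure. Uniform samples require quadratic oversampling for stable polynomial fitting [13], [14], and this is the mechanism behind our term $N/p$. Our proofs use classical Jackson kernels and Bernstein's inequality [15], the determinant argument of [4], and a version for suboptimal configurations of Gruber's separation and covering properties of optimal quantizers [16].

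## II. SPATIAL COVERAGE AND REGRET

Let $D\subset\mathbb R^n$ be a convex polytope with nonempty interior, and fix $0<\phi_{\min}\le\phi_{\max}$. A density is *admissible* if it is measurable with values in $[\phi_{\min},\phi_{\max}]$. A configuration $\mathbf x\in D^N$ has closed Voronoi cells $V_i(\mathbf x)$ and cost

$$\mathcal H(\mathbf x,\phi)=\int_D\min_i\|q-x_i\|^2\phi(q)\,dq .$$

Write $\mathcal H^*=\min_{\mathbf x}\mathcal H(\mathbf x,\phi)$ and $h=N^{-1/n}$. Volume and covering arguments give $\mathcal H^*\asymp h^2$.

At iteration $t$ the robots occupy $\mathbf x^{(t)}$, and each measures $\phi$ at its position with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The cumulative regret of [1] and its relative version are

$$R^{(T)}=\sum_{t=1}^T\big(\mathcal H(\mathbf x^{(t)},\phi)-\mathcal H^*\big),\qquad \varepsilon^{(T)}=\frac{R^{(T)}}{T\mathcal H^*}.$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $D,\sigma,\phi_{\min},\phi_{\max}$ and the kernel length scale. They never depend on $N$ or $T$. Volume is denoted by $|\cdot|$. We use three elementary facts.

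First, by convexity, $D\cap B(q,r)$ contains a ball of radius $cr$ whenever $q\in D$ and $r\le\operatorname{diam}D$.

Second, $D$ is the union of a finite family $\mathcal Q$ of full-dimensional parallelepipeds. To see this, triangulate $D$. Each point of a simplex has a positive barycentric coordinate, and a small box in the other $n$ coordinates is a neighborhood of the point in the simplex. Compactness gives a finite cover.

Third, for $0<\eta\le1$,

$$\Big|\Big\{z\in[0,1]^n:\prod_kz_k\le\eta\Big\}\Big|=\eta\sum_{k=0}^{n-1}\frac{\log^k(1/\eta)}{k!}\asymp\lambda(\eta):=\eta\log^{n-1}(e/\eta).\tag{1}$$

## III. GAUSSIAN PROCESSES AND POSTERIOR VARIANCE

After rescaling, the covariance of the model is $\exp(-\|q-q'\|^2/2)$. Define

$$w(q)=e^{-\|q\|^2/2},\qquad \psi(q)=\big(\sigma^{-1}w(q)\,q^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^n}.$$

For $f=\langle a,\psi\rangle$, with $a$ square-summable, put $\|f\|_H=\|a\|$. Let $\Lambda$ be the counting measure of $m$ sample locations, and let $A=I+\int\psi\otimes\psi\,d\Lambda$. The posterior variance is $\sigma^2v$, where

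$$v(q)=\langle\psi(q),A^{-1}\psi(q)\rangle=\sup_{f\ne0}\frac{f(q)^2}{\|f\|_H^2+\int f^2d\Lambda}.\tag{2}$$

It depends only on the locations and decreases when samples are added. Let $U=\max_Dv\le\sigma^{-2}$. A superscript $(t)$ refers to all samples of the first $t$ iterations, and $\sigma^{(t)}=\sigma\sqrt{v^{(t)}}$. Set

$$\ell(m)=\frac{\log(m+16)}{\log\log(m+16)},\qquad p(m)=\ell(m)^n .$$

Both functions are increasing. We abbreviate them to $\ell$ and $p$, with $m=NT$ at horizon $T$.

Four facts connect the model to polynomials. Here $\|\cdot\|_\infty$ is the maximum on $D$, where $w\asymp1$.

**(P1)** *If $\deg P\le i$, $q\in D$ and $\zeta\in\mathbb C^n$, then $|P(q+\zeta)|\le e^{Ci\sqrt{\|\zeta\|}}\|P\|_\infty$. Also $\|\nabla P\|_\infty\le Ci^2\|P\|_\infty$.*

Bernstein's inequality [15] bounds a univariate polynomial of degree $i$, on the ellipse with foci $\pm1$ and semi-major axis $\cosh r$, by $e^{ir}$ times its maximum on $[-1,1]$. Apply it in each coordinate of a parallelepiped of $\mathcal Q$ containing $q$, using $\cosh r\ge1+r^2/2$. Cauchy's estimate at radius $i^{-2}$ gives the gradient bound.

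**(P2)** *If $\deg P\le\ell/4$, then $\|wP\|_H^2\le C\sqrt m\,\|P\|_\infty^2$.*

For degree $i$, (P1) and Cauchy's estimate bound the coefficients of $P$ by $C^i\|P\|_\infty$. Hence $\|wP\|_H^2\le C^{i+1}i!\,\|P\|_\infty^2$. By Stirling's formula this factor is at most $m^{1/4+o(1)}$.

**(P3)** *Let $\Pi_j$ project onto the coordinates $|\alpha|\le j$. For $j=j(m)=\lceil C\ell\rceil$, with $C$ large enough, $\|\psi-\Pi_j\psi\|^2\le1/m$ on $D$.*

Indeed, the left side is at most $\sigma^{-2}\|q\|^{2j+2}/(j+1)!$.

**(P4)** *If $K\ge1$ and $\|P\|_\infty^2\le(K/m)\int P^2d\Lambda$ whenever $\deg P\le j(m)$, then $U\le CK/m$.*

By (P3), each $f$ is uniformly within $\|f\|_H/\sqrt m$ of some such $wP$. Therefore $\|f\|_\infty^2\le C(K/m)(\|f\|_H^2+\int f^2d\Lambda)$, and (2) applies.

## IV. ALGORITHMS AND THEIR LIMITS

### A. Sampling Strategies

*1) Lookahead Sampling:* The team selects $N$ points one after another, each maximizing the variance over $D$ given all earlier selections. This is a natural implementation of the centralized step of LEC.

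*2) Voronoi Sampling:* At iteration $t$, the *stations* $\mathbf z^{(t)}$ minimize $\mathcal H(\cdot,\hat\phi^{(t)})$ for an admissible surrogate $\hat\phi^{(t)}$. The surrogates may change arbitrarily between iterations. A strategy is *cell-confined* if $x_i^{(t)}\in V_i(\mathbf z^{(t)})$ for all $i,t$. This includes any interpolation between a station and a target in its cell. *Voronoi sampling* is the choice

$$x_i^{(t)}\in\operatorname*{argmax}_{q\in V_i(\mathbf z^{(t)})}v^{(t-1)}(q).$$

This is rule (12) of [1], followed all the way to the target, in the cells of the stations. The implementation in [1] instead generates cells from the robots' current positions. Theorems 1(c) and 2(a) hold for arbitrary trajectories in $D$, so they also apply to that implementation.

*3) Marching and Scouting:* Fix $s\in(0,1]$ and stations $\mathbf z$. Lemma 1 below gives a constant $C_0$ with $V_i(\mathbf z)\subset B(z_i,C_0h)$.

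For $Q\in\mathcal Q$, take affine coordinates $b_1,\dots,b_n$ in which $Q=[0,1]^n$. Put $b_k^*=\min\{b_k,1-b_k\}$ and $\omega=\prod_k(b_k^*)^{-1/2}$ on the interior of $Q$. Choose a constant $K_0$ such that a displacement of length $2C_0h$ changes each $b_k$ by at most $K_0h$. Define

$$g=\min\{1,s\omega\}\ \text{ on }\{\min_kb_k^*\ge2K_0h\},\qquad g=0\ \text{ elsewhere},$$

$$W=\{q\in Q:\ \min_kb_k^*<3K_0h\ \text{ or }\ s\omega>1\}.$$

> **Algorithm 1: March and Scout**
>
> If $t$ is a perfect square, sample independently and uniformly in $D$. Whenever the number $k$ of such iterations reaches a power of two, recompute the surrogate from their samples, as the histogram regression estimate on cubes of side $k^{-1/(n+2)}$, clipped to $[\phi_{\min},\phi_{\max}]$.
>
> Otherwise, compute the stations $\mathbf z$, draw $Q\in\mathcal Q$ uniformly, and choose one of two moves by a fair coin.
>
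> **March.** Draw $\zeta$ uniformly in $B(0,C_0h)$ and, independently, $\Theta$ uniformly in $[0,1]$. Robot $i$ samples at $z_i+\zeta$ if $g(z_i)>\Theta$, and at $z_i$ otherwise.
>
> **Scout.** With probability $s\int_W\omega/\int_Q\omega$, send $\lceil N/2\rceil$ robots to independent points with density proportional to $\omega\mathbf 1_W$, and spread the rest so that every point of $D$ is within $Ch$ of a robot. Otherwise sample at $\mathbf z$.

### B. Theoretical Results

**Definition 1.** *Let $U^*(m)$ be the infimum of $U$ over all choices of $m$ sample locations in $D$. The effective team size at horizon $T$ is*

$$S^{(T)}=N\,\frac{U^*(NT)}{U^{(T)}}\le N .$$

**Assumptions.** Throughout, we assume the following.

(A1). *The kernel and the noise variance are known.*

(A2). *The domain is a convex polytope, and the true density and the surrogates defining stations are admissible.*

(A3). *Stations, where used, are global minimizers of the surrogate cost.*

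Assumptions (A1) and (A3) correspond to those of [1]. We do not discretize the domain.

The first lemma says that good coverage keeps robots away from each other and from the boundary.

**Lemma 1.** *There are constants $C_0,\delta_0>0$ such that, for every admissible density:*

*(a) An optimal configuration satisfies $V_i(\mathbf x)\subset B(x_i,C_0h)$ for all $i$.*

*(b) If $\mathcal H(\mathbf x,\phi)=(1+\varepsilon)\mathcal H^*$, then all but at most $CN\varepsilon$ robots are at distance at least $\delta_0h$ from every other robot and from $\partial D$.*

*Proof.* Let $y\in D$ be farthest from the robots, at distance $r$. Comparing volumes gives $r\ge ch$. Suppose two robots are at distance $\rho\le r$. Deleting one raises the cost by at most $C\rho r^{n+1}$, because its cell lies in a ball of radius $r$. Reinserting it at $y$ lowers the squared distance by at least $r^2/2$ throughout $D\cap B(y,r/4)$. The move therefore saves at least

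$$r^{n+1}(c_1r-C_1\rho).\tag{3}$$

For $N\ge2$, some pair has $\rho\le Ch$, so optimality forces $r\le C_0h$. The case $N=1$ is trivial. This proves (a).

For (b), choose $\delta$ so small that $\rho\le\delta h$ implies $\rho\le r$ and $C_1\rho\le c_1r/2$ in every configuration. Call a robot *crowded* if another is within $\delta h$. Two-color a spanning forest of this proximity graph on the crowded robots, and move the robots of the larger color class one at a time. Each has a close partner that stays in place, so by (3) each move saves $ch^{n+2}$. The total saving is at most $\varepsilon\mathcal H^*$. Hence at most $CN\varepsilon$ robots are crowded.

The cell of an uncrowded robot contains a ball of radius $ch$, and so has mass at least $ch^n$. Let $u$ be the distance to a supporting hyperplane of $D$. Its maximum $\bar u$ on the cell is at least $ch$. By convexity, $u\ge\bar u/2$ on at least a fraction $2^{-n}$ of the cell. Thus the cell's $\phi$-centroid is at distance at least $c_2h$ from $\partial D$.

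Keeping the partition fixed, move every uncrowded robot within $c_2h/2$ of $\partial D$ to its centroid. Each saves its mass times its squared displacement, which is at least $ch^{n+2}$. So there are at most $CN\varepsilon$ such robots. □

We next choose coordinates adapted to a corner. Take faces $F_0\subset\dots\subset F_n=D$ with $\dim F_k=k$. Let $u_k$ be affine, with $0\le u_k\le1$ on $D$ and $D\cap\{u_k=0\}=F_{k-1}$. Let $F_0=\{a_0\}$, and choose $a_k\in F_k\setminus F_{k-1}$. The matrix $(u_k(a_i))_{k,i=1}^n$ is triangular with positive diagonal, so $u_1,\dots,u_n$ are affine coordinates. On $D$, define

$$\vartheta_k=2\arcsin\sqrt{u_k}\in[0,\pi],\qquad d\nu=\prod_ku_k^{-1/2}\,dq .$$

The measure $\nu$ is finite, and $dq\le d\nu\le C\,d\vartheta$.

For $1\ge z_1\ge\dots\ge z_n\ge0$, the point $a_0+\frac1n\sum_iz_i^2(a_i-a_0)$ lies in $D$ and has $u_k\le z_k^2$. In this parametrization $d\nu\ge c\,dz$. Symmetry and (1) give, for $r,\eta\in(0,1]$,

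$$\nu\{\max_ku_k\le r\}\ge cr^{n/2},\quad \nu\{u_n\le r\}\ge c\sqrt r,\quad \nu\Big\{\prod_ku_k\le\eta^2\Big\}\ge c\lambda(\eta).\tag{4}$$

Lemma 1 limits how often such regions are sampled. Let $\bar\Lambda=\Lambda/m$ be the empirical distribution of the samples. Every trajectory satisfies, for $r>0$ and $\eta\in(0,1]$,

$$\bar\Lambda^{(T)}\{\max_ku_k\le r\}\le C\big(\varepsilon^{(T)}+r^n\big),\tag{5}$$

$$\bar\Lambda^{(T)}\Big\{\prod_ku_k\le2\eta^2\Big\}\le C\big(\varepsilon^{(T)}+\eta\lambda(\eta)\big),\tag{6}$$

$$\bar\Lambda^{(T)}\{u_n\le2c_3h\}\le C\varepsilon^{(T)},\tag{7}$$

where $c_3\le1$ is a small constant. To verify these, discard the exceptional robots of Lemma 1(b) at each iteration. None of the others lies in the set in (7). Their open balls of radius $\delta_0h/2$ are disjoint and lie in $D$. For $y$ in the ball about $x_i$, the point $x_i-2(y-x_i)$ is in $D$, so $u_k(y)\le\frac32u_k(x_i)$. Comparing volumes, using (1), and averaging over $t$ gives (5) and (6).

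The next lemma shows that a region needs samples in proportion to its $\nu$-measure.

**Lemma 2.** *For any $m$ samples and measurable $Z\subset E\subset D$ with $\nu(Z)>0$,*

$$\frac{p}{mU}\le\frac{p}{m\,\nu(Z)}\int_Z\frac{d\nu}{v}\le C\left[\frac1p+\frac{\bar\Lambda(E)}{\nu(Z)}+\frac1{p^3}\int_{D\setminus E}\frac{d\bar\Lambda(y)}{\operatorname{dist}(\vartheta(y),\vartheta(Z))^{4n}}\right].\tag{8}$$

*Proof.* The first inequality holds because $v\le U$. For the second, put $M=\lceil\ell/(4n^2)\rceil$ and

$$J(x)=\Big(\frac{\sin(Mx/2)}{M\sin(x/2)}\Big)^{2n}.$$

This is an even trigonometric polynomial of degree $n(M-1)$. It satisfies $J(0)=1$ and $0\le J(x)\le C(1+\ell\operatorname{dist}(x,2\pi\mathbb Z))^{-2n}$. For $q\in D$, set

$$P_q(y)=\prod_k\big[J(\vartheta_k(y)-\vartheta_k(q))+J(\vartheta_k(y)+\vartheta_k(q))\big].$$

Each factor is even in $\vartheta_k(y)$, and hence is a polynomial in $\cos\vartheta_k(y)=1-2u_k(y)$. Thus $P_q$ is a polynomial of degree at most $\ell/4$, and $P_q(q)\ge1$.

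For $x,x'\in[0,\pi]$ we have $\operatorname{dist}(x+x',2\pi\mathbb Z)\ge|x-x'|$. It follows that

$$P_q(y)^2\le C\big(1+\ell\|\vartheta(y)-\vartheta(q)\|\big)^{-4n}.$$

Taking $f=wP_q$ in (2) and using (P2), we obtain

$$\frac1{v(q)}\le C\sqrt m+C\int\big(1+\ell\|\vartheta(y)-\vartheta(q)\|\big)^{-4n}d\Lambda(y).$$

Integrate over $q\in Z$ with respect to $\nu$. A sample in $E$ contributes at most $C/p$, because $d\nu\le C\,d\vartheta$. A sample $y\notin E$ contributes at most $C\nu(Z)p^{-4}\operatorname{dist}(\vartheta(y),\vartheta(Z))^{-4n}$. Finally, $p/\sqrt m\le C/p$. □

For upper bounds on the variance, we localize the information-gain argument.

**Lemma 3.** *Let $T\ge2$, $t_0=\lfloor T/2\rfloor$ and $\chi=(A^{(t_0)})^{-1/2}\psi$. For $t_0<t\le T$, let $Y_t$ be any subcollection of the samples of iteration $t$. For every finite-dimensional subspace $L$ and every $\eta\in(0,1)$,*

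$$\sum_t\log\Big(1+\sum_{y\in Y_t}v^{(t-1)}(y)\Big)\le\dim L\,\log\frac1\eta+\sum_t\sum_{y\in Y_t}\Big(\eta\,v^{(t_0)}(y)+\operatorname{dist}(\chi(y),L)^2\Big).\tag{9}$$

*Proof.* Let $X=\sum_t\sum_{y\in Y_t}\chi(y)\otimes\chi(y)$, and expand $\log\det(I+X)$ as a telescoping sum over $t$. For $G\succeq0$ we have $\det(I+G)\ge1+\operatorname{tr}G$, and omitting samples only increases the variance. So $\log\det(I+X)$ is at least the left side of (9).

Now apply Hadamard's inequality in an orthonormal basis adapted to $L$. Use $\log(1+x)\le\log(1/\eta)+\eta x$ in the directions of $L$, and $\log(1+x)\le x$ in the others. Since $\|\chi\|^2=v^{(t_0)}$, this gives the right side. □

**Lemma 4.** *Voronoi sampling satisfies $TU^{(T)}\le C(1+\ell\sqrt h)^n$ for all $N,T\ge1$.*

*Proof.* Let $T\ge2$, and let $q$ maximize $v^{(T)}$. At each iteration $t\le T$, a robot whose cell contains $q$ samples a point $y_t$ with

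$$\|y_t-q\|\le2C_0h,\qquad v^{(t-1)}(y_t)\ge U^{(T)}.$$

Take $Y_t=\{y_t\}$. Since $U^{(T)}\le\sigma^{-2}$, the left side of (9) is at least $c_4TU^{(T)}$, for a constant $c_4\le1$.

With $j=j(NT)$, write $(A^{(t_0)})^{-1/2}\Pi_j\psi=wP$, where $P$ is a vector-valued polynomial of degree at most $j$. By (P3), on $D$,

$$\|\chi-wP\|^2\le1/T,\qquad \|P\|^2\le C\big(U^{(t_0)}+1/T\big).$$

Let $L$ be spanned by the Taylor coefficients of $P$ at $q$ of order at most $i$. Then $\dim L\le(i+1)^n$. For a unit vector $a\perp L$, the function $z\mapsto\langle a,P(q+z(y_t-q))\rangle$ has a zero of order greater than $i$ at the origin. Applying (P1) on $|z|\le2$ and then the Schwarz lemma gives

$$\operatorname{dist}(P(y_t),L)\le2^{-i}e^{Cj\sqrt h}\max_D\|P\| .$$

Fix $\eta=c_4/12$. Some $i\le C(1+\ell\sqrt h)$ then ensures $\operatorname{dist}(\chi(y_t),L)^2\le\eta U^{(t_0)}+C/T$. As $T\le3t_0$, inequality (9) yields

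$$TU^{(T)}\le C(1+\ell\sqrt h)^n+\tfrac12\,t_0U^{(t_0)}.$$

Iterate down to $U^{(1)}\le\sigma^{-2}$, using the monotonicity of $\ell$. □

For $N=1$, Lemma 4 shows that $m$ sequential maximum-variance samples achieve $U\le Cp/m$. Lemma 2 with $Z=E=D$ gives $U\ge cp/m$ for all samples. Consequently,

$$U^*(m)\asymp\frac{p(m)}m,\qquad \frac{S^{(T)}}N\asymp\frac{p}{NT\,U^{(T)}},\tag{10}$$

and lookahead sampling has $S^{(T)}\asymp N$. We can now prove the first main result.

**Theorem 1.** *Under (A1)–(A3), the following hold for all $N,T\ge1$, with $p=p(NT)$.*

*(a) Every cell-confined strategy has $S^{(T)}\le C\max\{\sqrt N,\,N/p\}$.*

*(b) Voronoi sampling has $S^{(T)}\ge c\max\{\sqrt N,\,N/p\}$.*

*(c) Every trajectory in $D^N$ has $S^{(T)}\le C\max\{N\sqrt{\varepsilon^{(T)}},\,N/p\}$.*

*Proof.* For (a) and (c), we start from

$$\bar\Lambda^{(T)}\{\max_ku_k\le r\}\le C(r^n+\kappa)\quad\text{for all }r>0.\tag{11}$$

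In case (c), this is (5) with $\kappa=\varepsilon^{(T)}$. In case (a), a sample in this set has its station in $\{\max_ku_k\le r+Ch\}$, by Lemma 1(a). Apply (5) to each station configuration, which has zero regret for its own surrogate. This gives (11) with $\kappa=1/N$.

Choose $r^n=\max\{\kappa,p^{-2}\}$. It suffices to show $S^{(T)}/N\le Cr^{n/2}$, and we may assume $r\le1$. Apply Lemma 2 with

$$Z=\{\max_ku_k\le r\},\qquad E=\{\max_ku_k\le4r\}.$$

By (4) and (11), the first two terms in (8) are at most $Cr^{n/2}$. If $4^ir<\max_ku_k(y)\le4^{i+1}r$ with $i\ge1$, then $\vartheta(y)$ is at distance at least $2^i\sqrt r$ from $\vartheta(Z)$. The third term is therefore at most

$$Cp^{-3}\sum_{i\ge1}(4^ir)^{-2n}(4^{i+1}r)^n\le Cp^{-3}r^{-n}\le Cr^{n/2}.$$

Together with (10), this proves (a) and (c).

For (b), let $c_*\le1$ be a small constant. If $\ell\sqrt h\ge c_*$, then $N/p\le C\sqrt N$. Lemma 4 and (10) give $S^{(T)}\ge ch^{-n/2}=c\sqrt N$, as required.

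If $\ell\sqrt h<c_*$, then $\sqrt N\le N/p$. Let $\deg P\le j(NT)$, and let $y$ maximize $|P|$ on $D$. By (P1), $|P|\ge\|P\|_\infty/2$ on $D\cap B(y,2\rho)$, where $\rho=c\ell^{-2}$. For $c_*$ small enough, every cell meeting $B(y,\rho)$ lies in $B(y,2\rho)$. At each iteration there are at least $c\rho^n/h^n\ge cN/p^2$ such cells, and each contains its robot's sample. Hence

$$\int P^2d\Lambda^{(T)}\ge cNTp^{-2}\|P\|_\infty^2 .$$

Now (P4) and (10) give $S^{(T)}\ge cN/p$. □

**Remark 1.** *The square-root regime begins when $p(NT)\ge\sqrt N$, which takes a long time for a large team. Before then the loss is a factor of order $p$. When $N\ge Cp^2$, the last argument applies to every cell-confined strategy, so exploring the cells improves on standing at the stations by at most a constant factor.*

**Remark 2.** *The analysis in [1] bounds a sum of maximal posterior standard deviations by $O(\sqrt{NT\xi^{(T)}})$ for both rules. Its maxima are over the sampled points, and they agree with maxima over $D$ for the two greedy rules studied here. For $T$ large in terms of $N$, the true order of $\sum_{t\le T}\max_D\sigma^{(t-1)}$ is $\sqrt{Tp}\,N^{-1/2}$ for lookahead sampling and $\sqrt{Tp}\,N^{-1/4}$ for Voronoi sampling. No strategy improves the first order, and no cell-confined strategy improves the second.*

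### C. The Coverage Cost of Faster Learning

Theorem 1(c) limits learning speed in terms of regret at every horizon. In the long run, the exact order of this trade-off is

$$\Psi(s)=sN^{-1/(2n)}+s^2\log^{n-1}(e/s)=s\sqrt h+s\lambda(s).$$

**Theorem 2.** *Assume (A1)–(A3). Fix $N\ge1$ and $s\in(0,1]$, and let $T\to\infty$. All constants below are independent of $N$ and $s$.*

*(a) Every trajectory with $\liminf S^{(T)}\ge sN$ has $\liminf\varepsilon^{(T)}\ge c\Psi(s)$.*

*(b) If $\phi$ is Lipschitz, Algorithm 1 almost surely satisfies*

$$\liminf S^{(T)}\ge c_0sN,\qquad \limsup\varepsilon^{(T)}\le C\Psi(s),$$

*where $C$ also depends on the Lipschitz constant.*

*Hence, for Lipschitz $\phi$ and $s\le c_0$, the least long-run relative regret at effective team size $sN$ has order $\Psi(s)$.*

*Proof of (a).* If $Z$ and $D\setminus E$ are at positive distance, the first and third terms in (8) tend to zero. By (10),

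$$s\le C\,\bar\Lambda^{(T)}(E)/\nu(Z)+o(1).$$

First take $Z=\{u_n\le c_3h\}$ and $E=\{u_n\le2c_3h\}$. By (4) and (7), $\liminf\varepsilon^{(T)}\ge cs\sqrt h$.

Next take $Z=\{\prod_ku_k\le\eta^2\}$ and $E=\{\prod_ku_k\le2\eta^2\}$. By (4) and (6), for a constant $C_2\ge1$,

$$s\le C_2\eta+C\varepsilon^{(T)}/\lambda(\eta)+o(1).$$

The choice $\eta=s/(2C_2)$ gives $\liminf\varepsilon^{(T)}\ge cs\lambda(s)$. Averaging the two bounds proves (a).

*Proof of (b).* Consider a non-square iteration, and condition on the past and on $Q$. We call the expected counting measure of its samples the *intensity*.

*Step 1: Scouting.* The substitution $z_k=\sqrt{b_k^*}$ and (1) give

$$\int_Q\omega\asymp1,\qquad \int_{Q\cap\{\min_kb_k^*<3K_0h\}}\omega\le C\sqrt h,\qquad \int_{Q\cap\{s\omega>1\}}\omega\le C\lambda(s).\tag{12}$$

Scouts are therefore sent with probability at most $C\Psi(s)$. When they are sent, the cost is at most $Ch^2$. This move has expected cost at most $\mathcal H(\mathbf z,\phi)+Ch^2\Psi(s)$, and intensity at least $cNs\,\omega\,dq$ on $W$.

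*Step 2: Marching.* Let $\bar g=g(z_i)$ on $V_i(\mathbf z)$, with ties broken by index, and let $\bar g=0$ outside $D$. If $g(z_i)>0$, then $B(z_i,2C_0h)\subset Q$ and $\omega\asymp\omega(z_i)$ on this ball. So the move stays in $D$, and $\bar g\le Cs\omega\mathbf 1_Q$.

Similarly, $\bar g\ge cs\omega$ on $Q\setminus W$. When robot $i$ moves, it is uniform on a ball of volume $Ch^n$ containing its cell. The intensity is thus at least $cNs\,\omega\,dq$ on $Q\setminus W$.

Let $E=\{\bar g>\Theta\}$ be the union of the cells whose robots move, and let $d(q)=\min_i\|q-z_i\|$. After the move, the distance from $q$ to the team is at most $d(q-\zeta)$ on $E+\zeta$, at most $d(q)$ on $D\setminus E$, and at most $2C_0h$ everywhere. Since $\phi$ is Lipschitz,

$$\mathcal H(\mathbf x,\phi)\le\mathcal H(\mathbf z,\phi)+Ch^3|E|+Ch^2\,|E\setminus(E+\zeta)|.\tag{13}$$

Averaging over $\Theta$, for any fixed $\zeta$, gives $\mathbb E|E|=\int\bar g\le Cs$ and

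$$\mathbb E|E\setminus(E+\zeta)|=\int\big(\bar g(q)-\bar g(q-\zeta)\big)_+\,dq .$$

By (12), the region $\min_kb_k^*<3K_0h$ contributes at most $Cs\sqrt h$ to this integral. For any other $q$, the stations of both $q$ and $q-\zeta$ lie in $B(q,2C_0h)$. On that ball $g=\min\{1,s\omega\}$ has Lipschitz constant at most $Cs\,\omega(q)\sum_k1/b_k^*(q)$. These points contribute at most

$$Csh\int_{3K_0h}^\infty b^{-3/2}\,db\le Cs\sqrt h .$$

By (13), marching also has expected cost at most $\mathcal H(\mathbf z,\phi)+Ch^2\Psi(s)$.

*Step 3: Regret.* With cubes of side $\delta=k^{-1/(n+2)}$, the histogram has expected $L^1$ error $O(\delta+(k\delta^n)^{-1/2})=O(k^{-1/(n+2)})$. This is summable over powers of two, so $\hat\phi^{(t)}\to\phi$ in $L^1$ almost surely. Optimality of the stations gives

$$\mathcal H(\mathbf z^{(t)},\phi)-\mathcal H^*\le2(\operatorname{diam}D)^2\|\hat\phi^{(t)}-\phi\|_{L^1}\to0 .$$

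Costs are bounded, and square iterations have density zero. Steps 1 and 2 and the martingale strong law now give $\limsup\varepsilon^{(T)}\le C\Psi(s)$.

*Step 4: Variance.* Fix $Q\in\mathcal Q$, and let $\nu_Q$ be its Chebyshev probability measure, with density proportional to $\prod_k(b_k(1-b_k))^{-1/2}\asymp\omega$. Given the past, every non-square iteration has intensity at least $cNs\,\nu_Q$.

Consider the tensor Chebyshev polynomials of degree at most $j(NT)$ in each variable, orthonormal in $L^2(\nu_Q)$. There are at most $Cp$ of them, each bounded by $2^{n/2}$ on $Q$. For large $T$, their Gram matrix over the samples in $Q$ is the sum of a matrix $\succeq cNsT\,I$ and a matrix of martingales with increments at most $2^{n+1}N$.

By Azuma's inequality and the Borel–Cantelli lemma, almost surely every martingale entry has absolute value at most $T^{2/3}$ for all large $T$. The second matrix then has norm at most $CpT^{2/3}=o(T)$. By the Cauchy–Schwarz inequality, eventually

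$$\max_QP^2\le\frac{Cp}{NsT}\int P^2d\Lambda^{(T)}\qquad\text{whenever }\deg P\le j(NT).$$

The finitely many $Q$ cover $D$, so (P4) gives $U^{(T)}\le Cp/(NsT)$. By (10), $\liminf S^{(T)}\ge c_0sN$.

For the last assertion, run the algorithm with parameter $s/c_0$ and use $\Psi(s/c_0)\le C\Psi(s)$. □

**Remark 3.** *On a polygon with a Lipschitz density, the order $\sqrt N$ of Voronoi sampling is available at long-run relative regret of order $N^{-3/4}$, and at no smaller order. An effective team size proportional to $N$ requires relative regret bounded away from zero. By Theorem 1(c), any trajectory with $R^{(T)}=o(T)$ has $S^{(T)}\to0$.*

## V. RELATION TO THE EXPERIMENTAL RESULTS

The experiments in [1] use four or seven robots. They measure learning by $\Delta^{(t)}=\int_D|\phi-\phi^{(t)}|$, where $\phi^{(t)}$ is the posterior mean minus $\sqrt{\beta^{(t)}}\sigma^{(t-1)}$. Under the Gaussian model, the posterior expectation of $\Delta^{(T+1)}$ is $\int_D\sigma^{(T)}$ times a factor depending only on $\beta^{(T+1)}$. With fixed stations, this metric loses only a constant factor in the long run, however large the team.

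**Proposition 1.** *Any $NT$ samples satisfy $\int_D\sigma^{(T)}\ge c\sqrt{p/(NT)}$. Voronoi sampling with fixed stations satisfies $\int_D\sigma^{(T)}\le C\sqrt{p/(NT)}$ once $T$ is large in terms of $N$.*

*Proof.* Lemma 2 with $Z=E=D$ gives $\int_Ddq/v^{(T)}\le CNT/p$. Jensen's inequality gives the lower bound.

For the upper bound, put $M_t=\sum_i\max_{V_i}v^{(t)}$. This sequence is nonincreasing, and it tends to zero by Lemma 4. Apply Lemma 3 to all samples, taking $\eta=1/24$ and letting $L$ be the range of $(A^{(t_0)})^{-1/2}\Pi_j$. By (P3),

$$\tfrac T2\log(1+M_T)\le Cp+\tfrac1{24}TM_{t_0}.$$

Once $M_T\le1$, this implies $TM_T\le Cp+\frac12t_0M_{t_0}$. Since $p\to\infty$, iteration gives $TM_T\le Cp$ for all large $T$. Each cell has volume at most $C/N$, so $\int_Dv^{(T)}\le Cp/(NT)$. The Cauchy–Schwarz inequality completes the proof. □

The square-root loss therefore matters when the map must be accurate at every point, rather than on average.

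## VI. CONCLUSIONS

For the squared-exponential model on a polytope, confining robots to the cells of optimal coverage reduces their long-run effective number from $N$ to order $\sqrt N$, even with fully shared data. The Voronoi rule of [1] is optimal up to constants under this confinement. Without confinement, Theorem 2 gives the order of the long-run coverage cost of faster learning for Lipschitz densities. These results concern posterior variance and its trade-off with regret, and they do not give a lower bound on regret alone. We have not determined the effective team size when cells follow the sample positions far from optimal coverage, or the trade-off on curved domains.

## REFERENCES

[1] M. Santos, U. Madhushani, A. Benevento, and N. E. Leonard, "Multi-robot learning and coverage of unknown spatial fields," in *Int. Symp. Multi-Robot and Multi-Agent Systems*, 2021.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, 2004.

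[3] A. Benevento, M. Santos, G. Notarstefano, K. Paynabar, M. Bloch, and M. Egerstedt, "Multi-robot coordination for estimation and coverage of unknown spatial fields," in *ICRA*, 2020.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *ICML*, 2010.

[5] M. Todescato, A. Carron, R. Carli, G. Pillonetto, and L. Schenato, "Multi-robots Gaussian estimation and coverage control: From client-server to peer-to-peer architectures," *Automatica*, vol. 80, 2017.

[6] K. Nakamura, M. Santos, and N. E. Leonard, "Decentralized learning with limited communications for multi-robot coverage of unknown spatial fields," arXiv:2208.01800, 2022.

[7] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis," in *ICRA*, 2021, arXiv:2101.04306.

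[8] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot multitask Gaussian process estimation and coverage," arXiv:2603.11264, 2026.

[9] D. Janz, A. Akhavan, and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[10] A. Krause, A. Singh, and C. Guestrin, "Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies," *J. Machine Learning Research*, vol. 9, 2008.

[11] T. Bloom, L. Bos, N. Levenberg, and S. Waldron, "On the convergence of optimal measures," *Constructive Approximation*, vol. 32, 2010.

[12] R. Berman, S. Boucksom, and D. Witt Nyström, "Fekete points and convergence towards equilibrium measures on complex manifolds," *Acta Mathematica*, vol. 207, 2011.

[13] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, vol. 13, 2013.

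[14] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Review*, vol. 53, 2011.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[16] P. M. Gruber, "Optimum quantization and its applications," *Advances in Mathematics*, vol. 186, 2004.
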